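# Minimax High-Dimensional Time-Varying Coefficient Estimation for Noisy High-Frequency Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we find the minimax rate for estimating a sparse integrated coefficient from $n$ noisy high-frequency observations of $p$ covariates. Under exact sparsity $s$, Shin and Kim (2024) obtained the $\ell_1$ bound $s^2(s+s_\omega)\{n^{-1/4}(\log p)^4+p^{-1}\log p\}$, where $s_\omega$ is the sparsity of the inverse idiosyncratic volatility matrix. For $s$ below an explicit power of $n$, we show that the minimax rate is $s^{5/4}n^{-1/4}\sqrt{\log p}$. Under $\ell_\delta$ sparsity it is $s^{(5-\delta)/4}(\log p/\sqrt n)^{(1-\delta)/2}$, which also improves the known exponent of $n$. Our estimator builds balancing weights forward in time and thresholds local estimates backward in time. It needs no factor structure, no sparse inverse, and no continuity of the volatility. For coefficients of bounded Euclidean norm, the range of $s$ in which it attains the max norm rate $n^{-1/4}\sqrt{\log p}$ is the largest possible up to one logarithm. These results use a mild condition on the drift. Without that condition, a variant still improves the earlier bound.

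**Keywords:** balancing, debias, diffusion process, local time, minimax rate, sparsity.

## 1 Introduction

High-frequency data make it possible to estimate a regression whose coefficients move within the sample period. The usual target is the integrated coefficient $I\beta=\int_0^1\beta(t)dt$. For a fixed number of covariates, Mykland and Zhang (2009) and Aït-Sahalia et al. (2020) estimated it by averaging local regressions, and Oh et al. (2026) allowed microstructure noise. Noise slows the rate from $n^{-1/2}$ to $n^{-1/4}$, as it does for volatility (Gloter and Jacod, 2001). Chen et al. (2024) let the number of covariates grow slowly.

Applications, however, involve hundreds of candidate factors, so one assumes that $\sum_j|\beta_j(t)|^\delta\le s$ for some $\delta\in[0,1)$. For noise-free data, Kim et al. (2026) and Shin and Kim (2025) averaged debiased local estimators. Kolokolov and Yu (2026) studied variable selection with splines, and Zhu (2026) studied screening of the spot support. For noisy data, the best result we know is the FATEN-LASSO bound of Shin and Kim (2024, Theorems 2 and 3). They assume pervasive factors and an inverse idiosyncratic volatility matrix with $\ell_q$ sparsity $s_\omega$. Their max norm error is $O(b_n)$ and their $\ell_1$ error is $O(sb_n^{1-\delta})$, where
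$$
b_n=(s\tau)^{2-\delta}+s\,s_\omega\tau^{2-q},\qquad \tau=n^{-1/8}(\log p)^2+p^{-1/2}\sqrt{\log p}.
$$
This misses the rate $n^{-1/4}$ by a power of $n$ whenever $\delta>0$ or $q>0$. It also leaves open the correct dependence on $s$, $s_\omega$ and $p$.

In this paper, we settle these questions when $s^{13-5\delta}\{\log(np)\}^{14-6\delta}\le n^{1-\delta}$ and the drift satisfies a mild condition. The table compares the bounds in the factor model. Every entry in its last column has a matching lower bound.

| | Shin and Kim (2024) | This paper |
|---|---|---|
| Max norm | $b_n$ | $s^{1/4}n^{-1/4}\sqrt{\log p}$ |
| $\ell_1$ norm, $\delta=q=0$ | $s^2(s+s_\omega)\tau^2$ | $s^{5/4}n^{-1/4}\sqrt{\log p}$ |
| Power of $n$ in the $\ell_1$ bound | at best $-(1-\delta)(2-\delta)/8$ | $-(1-\delta)/4$ |

For larger $s$, or without the drift condition, we still obtain a max norm error $o(b_n)$ under their assumptions.

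Several ingredients come from earlier work. The smoothing is pre-averaging (Jacod et al., 2009). Debiasing by approximate balance appears in Javanmard and Montanari (2014) and Athey et al. (2018), and predictable debiasing weights in Deshpande et al. (2018, 2023). Our weights use the hyperbolic cosine potential of Spencer (1977), in the spirit of Blackwell (1956). Our recursion is a form of iterative hard thresholding (Blumensath and Davies, 2009).

We add two observations about moving coefficients. If the weights run forward and the recursion runs backward, the error caused by time variation is a stochastic integral, so it averages out. In addition, Tanaka's formula limits how fast a sparse semimartingale can change its support.

Section 2 describes the model. Section 3 gives the estimator and the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 The model setup

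For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the largest absolute entry, the largest absolute column sum and the spectral norm. We write $e_j$ for the $j$th unit vector and $[x]_b$ for $x$ with each entry clipped to $[-b,b]$. The map $\mathcal T_S$ keeps the $S$ entries of largest absolute value and sets the others to zero. We put $L=\log(np)$ and $0^0=0$. The positive constants $c$ and $C$ may change between occurrences. They do not depend on $n$, $p$, $s$, $s_\omega$ or the radius $R$ introduced below.

On a space with filtration $(\mathcal F_t)_{0\le t\le1}$, let
$$
\begin{aligned}
dY&=\beta^\top dX^c+dZ+J_0\,d\Lambda_0, & dZ&=\nu_z\,dW_z,\\
dX_k&=dX^c_k+J_k\,d\Lambda_k\quad(1\le k\le p), & dX^c&=\mu\,dt+\nu\,dW,\\
d\beta&=\mu_\beta\,dt+\nu_\beta\,dW_\beta .
\end{aligned}\tag{2.1}
$$
Here $(W,W_z,W_\beta)$ is a standard Brownian motion, and the drifts and volatilities are predictable. The counting processes $\Lambda_k$ may jump together, and the jump sizes $J_k$ are arbitrary. Put $\Sigma=\nu\nu^\top$ and $\Sigma_\beta=\nu_\beta\nu_\beta^\top$.

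We observe $Y^o=Y+\epsilon^Y$ and $X^o=X+\epsilon^X$ at the times $0,1/n,\dots,1$. The noise vectors $(\epsilon^Y,\epsilon^X)$ are centered, independent over time and independent of $\mathcal F_1$. They need not be identically distributed.

For a fixed $\delta\in[0,1)$ and some $s\ge1$, we impose the sparsity condition of Shin and Kim (2024):
$$
\sup_t\sum_j|\beta_j(t)|^\delta\le s\quad\text{and}\quad\sum_j|I\beta_j|^\delta\le s\quad\text{a.s.}\tag{2.2}
$$
The support of $\beta(t)$ may change over time. A second parameter $R\in[1,\sqrt s]$ bounds the order of $\|\beta(t)\|_2$. It matters because the regression residual contains $\beta^\top\epsilon^X$, as in static errors-in-variables models (Belloni et al., 2017). If the entries of $\beta$ are bounded, $R=\sqrt s$ is always valid.

## 3 Balanced high-dimensional high-frequency regression

### 3.1 Integrated coefficient estimation procedure

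The tuning is based on
$$
r_n=\sqrt{RL}\,n^{-1/4},\qquad \lambda=\max\{sLr_n,\ r_n^{2/(3-\delta)}\},\qquad \bar s=\frac{\lambda}{Lr_n}\ge s .
$$

#### Step 1: Interlaced smoothing and jump truncation

We use $H$ windows of $M$ blocks each, where
$$
H=\lceil\lambda^{\delta-1}\rceil,\qquad M=\Big\lceil\frac{\sqrt n}{RH}\Big\rceil,\qquad N=HM,\qquad k_1=\Big\lfloor\frac n{4N}\Big\rfloor .
$$
Block $i$ is $(T_{i-1},T_i]$ with $T_i=4k_1i/n$. Window $l$ consists of the blocks in $I_l=\{(l-1)M+1,\dots,lM\}$. For a process $V$ and $\iota\in\{0,1\}$, let
$$
\bar V_i^{(\iota)}=\frac{\sqrt N}{k_1}\sum_{m=1}^{k_1}\Big\{V\Big(T_{i-1}+\frac{2k_1+2m-\iota}n\Big)-V\Big(T_{i-1}+\frac{2m-\iota}n\Big)\Big\}.
$$
With $b=C_b\sqrt L$, define
$$
y_i=[\overline{Y^o}_i^{(0)}]_{\bar sb},\qquad x_i=[\overline{X^o}_i^{(0)}]_b,\qquad z_i=[\overline{X^o}_i^{(1)}]_b .
$$
The pair $(y_i,x_i)$ uses even observations and $z_i$ uses odd ones. Thus $z_i$ is an instrument for $x_i$, and the noise covariance need not be estimated.

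#### Step 2: Forward balancing

Let $\kappa=\sqrt M/L$ and $\eta=c_\eta/\sqrt M$. For $D\in\mathbb R^p$, put
$$
G(D)=\sum_{k=1}^p\cosh(\eta D_k),\qquad g(D)=\big(\sinh(\eta D_k)/G(D)\big)_{k\le p},
$$
so that $\|g(D)\|_1\le1$. For each coordinate $j$ and window $l$, run through $i\in I_l$ in increasing order and set
$$
m_{ij}=-\kappa\,g(D^-_{ij}),\qquad a_{ij}=m_{ij}^\top z_i,\qquad D_{ij}=D^-_{ij}+a_{ij}x_i-e_j .\tag{3.1}
$$
Here $D^-_{ij}=0$ in the first block of a window, and $D^-_{ij}=D_{i-1,j}$ otherwise. The vector $D_{ij}$ is the accumulated imbalance, and each weight $a_{ij}$ pushes it toward zero.

#### Step 3: Backward thresholding

Let $S=\min\{p,\lceil\bar s\lambda^{-\delta}\rceil\}$ and $\hat\beta_{H+1}=0$. For $l=H,\dots,1$, set
$$
\tilde\beta_{l,j}=\hat\beta_{l+1,j}+\frac1M\sum_{i\in I_l}a_{ij}(y_i-x_i^\top\hat\beta_{l+1}),\qquad \hat\beta_l=\mathcal T_S(\tilde\beta_l).\tag{3.2}
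$$

#### Step 4: Integration and final thresholding

Finally, let
$$
\widehat{I\beta}=\frac1H\sum_{l=1}^H\tilde\beta_l,\qquad \widetilde{I\beta}_j=\widehat{I\beta}_j\,\mathbf 1(|\widehat{I\beta}_j|\ge h_n).
$$
We call this the FOrward-balanced BAckward-Thresholded (FOBAT) estimator. It takes $O(np+Np^2)$ operations and solves no optimization problem.

### 3.2 Theoretical results

For $t\le u$ and $v\in\mathbb R^p$, write $V_{t,u}(v)=\mathrm E[v^\top\Sigma(u)v\mid\mathcal F_t]+(u-t)\|v\|_1^2$.

**Assumption 1.** For a constant $K\ge2$, the following hold almost surely at all times.

(a) $\|\mu\|_\infty$, $\|\Sigma\|_{\max}$, $|\nu_z|$, $\|\Sigma^{-1}\|_2$ and the intensity of each $\Lambda_k$ are at most $K$.

(b) Each noise coordinate $\epsilon$ satisfies $\mathrm Ee^{x\epsilon}\le e^{Kx^2}$ for all real $x$. The noise covariance matrices have spectral norm at most $K$.

(c) $\|\beta\|_2\le KR$ and $\|\beta\|_1+\|\mu_\beta\|_1+\sum_j\Sigma_{\beta,jj}^{1/2}\le Ks$.

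(d) $\mathrm E[\{v^\top\Sigma(u)v\}^2\mid\mathcal F_t]\le KV_{t,u}(v)^2$ for all $v$.

(e) For all $v$ and all deterministic measurable $w:[t,u]\to[0,1]$,
$$
\Big|\mathrm E\Big[v^\top\mu(u)\int_t^uw\,dZ\,\Big|\,\mathcal F_t\Big]\Big|^2\le K(u-t)V_{t,u}(v).
$$

**Remark 1.** The assumptions of Shin and Kim (2024) imply (a)–(d) with $R=\sqrt s$. We read their model with a fixed number of factors, a bounded drift for the loadings, mutually independent Brownian motions, and noise independent of $\mathcal F_1$. Parts (a)–(c) then follow directly from their boundedness and sparsity conditions.

For (d), their volatility is $\Sigma=B\Sigma_fB^\top+\Sigma_u$, so $v^\top\Sigma(u)v\asymp\|B(u)^\top v\|_2^2+\|v\|_2^2$. The conditional $L^4$ norm of $\{B(u)-B(t)\}^\top v$ is at most $C\sqrt{u-t}\,\|v\|_1$. These two facts give
$$
v^\top\Sigma(t)v\le CV_{t,u}(v),\tag{3.3}
$$
and then (d). Given (a), part (d) also holds, without any continuity, if $\Sigma$ is deterministic or has bounded eigenvalues.

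**Remark 2.** Part (e) is the one condition that they do not impose. By the Cauchy–Schwarz inequality, it holds if $\mu$ is an Itô process with entrywise bounded coefficients, or if $\mu^\top\Sigma^{-1}\mu$ is bounded. Its left side is zero if $Z$ remains a martingale when the path of $\mu$ is added to $\mathcal F_0$. Section 3.3 treats arbitrary bounded drifts.

Our first theorem bounds the max norm error.

**Theorem 1.** *Suppose that (2.1), (2.2) and Assumption 1 hold and that $sLr_n\le1$. Given $a>0$, choose $C_b$ large and then $c_\eta$ small. For large $n$, with probability at least $1-(np)^{-a}$,*
$$
\|\widehat{I\beta}-I\beta\|_\infty\le C\gamma_n,\qquad \gamma_n=\max\{r_n,\ (sLr_n)^{(3-\delta)/2}\}.
$$

Thresholding turns this into $\ell_1$ and $\ell_2$ bounds.

**Theorem 2.** *Under the conditions of Theorem 1, let $h_n=C_h\gamma_n$ with $C_h$ large. With the same probability,*
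$$
\|\widetilde{I\beta}-I\beta\|_1\le Cs\gamma_n^{1-\delta},\qquad \|\widetilde{I\beta}-I\beta\|_2^2\le Cs\gamma_n^{2-\delta}.
$$

Let $\mathcal P$ be the class of models satisfying (2.1), (2.2) and Assumption 1. We call $x_n$ a *lower rate* for a loss if, for large $n$, every estimator has loss at least $cx_n$ with probability at least $1/3$ under some model in $\mathcal P$.

**Theorem 3.** *Let $s\ge4$ and $sLr_n\le1$.*

*(a) Suppose that $p\ge n^{c_0}sr_n^{-\delta}$ for a constant $c_0>0$. Then $r_n$, $sr_n^{1-\delta}$ and $sr_n^{2-\delta}$ are lower rates for the max norm, the $\ell_1$ norm and the squared $\ell_2$ norm, respectively. This remains true in the subclass with $\Sigma=I$, constant $\beta\in[0,1]^p$, Gaussian noise, and no drift or jumps.*

*(b) If $p\ge n$, then $s(L/\sqrt n)^{(2-\delta)/(3-\delta)}$ is a lower rate for the absolute error in the single coordinate $I\beta_1$.*

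**Corollary 1.** *Under the conditions of Theorem 3(a), suppose that*
$$
sL\le r_n^{-(1-\delta)/(3-\delta)}.\tag{3.4}
$$
*Then $\gamma_n=r_n$. Hence the three rates in Theorem 3(a) are minimax, and the FOBAT procedure attains them.*

**Remark 3.** For $R=\sqrt s$, condition (3.4) reads $s^{13-5\delta}L^{14-6\delta}\le n^{1-\delta}$. This gives the table in Section 1, since $L\asymp\log p$ in the factor model. The subclass in Theorem 3(a) is the model of Shin and Kim (2024) with no factors, so the lower bounds do not result from enlarging their class.

**Remark 4.** For $R=1$, the lower rate in Theorem 3(b) equals $r_n\cdot sr_n^{(1-\delta)/(3-\delta)}$. No estimator therefore attains $r_n$ when $s\gg r_n^{-(1-\delta)/(3-\delta)}$. For the max norm, (3.4) is thus sharp up to the factor $L$. Under exact sparsity, the transition occurs at $s=n^{1/12}$ up to powers of $L$.

### 3.3 The factor model with an arbitrary bounded drift

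We now replace Assumption 1(e) by conditions that follow from those of Shin and Kim (2024).

**Assumption 2.** We have $\Sigma=B\Sigma_fB^\top+\Sigma_u$ with a fixed number of factors, and the following hold.

(a) $B$ is an Itô process whose values, drift and volatility matrix are entrywise bounded. Moreover, $p^{-1}B^\top B\to I$ uniformly on a grid of mesh $O(n^{-1/4})$.

(b) The eigenvalues of $\Sigma_f$ lie in $[c,C]$. With $\Omega=\Sigma_u^{-1}$, we have $\|\Sigma_u\|_1+\|\Omega\|_1\le C$ and $\max_j\sum_k|\Omega_{jk}|^q\le s_\omega$ for some $q\in[0,1)$.

(c) The entries of $\Sigma_f$ and $\Sigma_u$ have modulus of continuity $C\sqrt{|t-u|\log p}$.

(d) $\log p\ge c\log n$ and $s\tau\to0$.

Take $R=\sqrt s$, $\tau_*=L^{3/2}N^{-1/4}$ and $\rho=\min\{1,s_\omega\tau_*^{2-q}+1/p\}$. With $x_0=z_0=0$, put
$$
n_i=\min\{i,\lceil\sqrt N\rceil\},\qquad \hat\Gamma_i=\frac1{n_i}\sum_{i'=i-n_i}^{i-1}x_{i'}z_{i'}^\top,\qquad \tau_i=\frac{C_\tau L^{3/2}}{\sqrt{n_i}}.
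$$
Define the pilot $m^0_{ij}$ by the linear program
$$
\min_m\sum_k(|m_k|-C_0/p)_+\quad\text{subject to}\quad\|m\|_1\le C_0,\quad\|\hat\Gamma_im-e_j\|_\infty\le\tau_i ,
$$
a modification of CLIME (Cai et al., 2011). Set $m^0_{ij}=0$ if the program is infeasible or $\rho=1$. In (3.1), use
$$
m_{ij}=m^0_{ij}-\rho\kappa\,g(D^-_{ij}).\tag{3.5}
$$

**Theorem 4.** *Suppose that (2.1), (2.2), Assumption 1(a)–(c) and Assumption 2 hold. Choose $C_b$, $C_0$ and $C_\tau$ large, in that order, and then $c_\eta$ small. With (3.5), the conclusions of Theorems 1 and 2 hold with $\gamma_n$ replaced throughout by*
$$
\gamma_n'=\gamma_n+\rho/(L\sqrt H).
$$
*Moreover, $\gamma_n'=o(b_n)$, and $\gamma_n'\asymp\gamma_n$ whenever $\rho\le L\lambda$.*

For example, the minimax rates are retained for every $\delta$ if $q=0$, $p\ge n^{1/4}$, and $s$, $s_\omega$ and $L$ are bounded by powers of $\log n$.

## 4 Conclusion

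We determined the minimax rates for a sparse integrated coefficient under microstructure noise, including their dependence on $s$, $R$ and $\log p$, in the range (3.4). Factor estimation and sparsity of the inverse volatility matrix do not enter these rates.

Outside (3.4), our upper and lower bounds need not match. We also do not know whether (3.4) is sharp for growing $R$ or for the $\ell_1$ loss, or whether the extra term in Theorem 4 is necessary. Data-driven tuning and numerical performance remain to be studied.

## Appendix A. Proofs

A bound holds *with high probability* (w.h.p.) if, for suitable constants, it fails with probability at most $(np)^{-a-3}$. We use $O((np)^2)$ such bounds, so for large $n$ they hold together with probability at least $1-(np)^{-a}$.

Since $sLr_n\le1$, we have $\lambda\le1$, $\sqrt n/R=L/r_n^2\ge L^3$ and $H\le2r_n^{-2/3}$. The definitions then give
$$
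N\asymp\frac{\sqrt n}R,\quad k_1\asymp R^2N,\quad M\ge cN^{2/3},\quad r_n\asymp\sqrt{\frac LN},\quad \lambda\asymp\frac{\bar sL^{3/2}}{\sqrt N}.\tag{A.1}
$$
As $\gamma_n=\lambda^{(3-\delta)/2}$ and $H\asymp\lambda^{\delta-1}$, they also give
$$
r_n\le\gamma_n\asymp\frac\lambda{\sqrt H}\asymp\frac{\bar s\sqrt L}{\kappa H},\qquad \frac1\kappa\le C\sqrt L\lambda,\qquad S\lambda\le\frac{C\bar s}H,\qquad \frac S\kappa\le\frac C{\sqrt L}.\tag{A.2}
$$
In particular, $\kappa\ge1$ for large $n$.

### A.1 Proof of Theorem 1

We first study the coefficient path. Adding all the noise variables to $\mathcal F_0$ does not change (2.1), so the integrands below may be predictable for this larger filtration.

**Proposition 1.** *Let $\psi$ be a predictable $\mathbb R^p$-valued process. The following hold w.h.p.*

*(a) If $\|\psi\|_\infty\le1$ and $\psi$ vanishes outside a fixed interval of length $h$, then $|\int\psi^\top d\beta|\le Cs\sqrt{hL}$.*

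*(b) If $\psi$ takes values in $[0,1]^p$, then $\sum_k\int_0^1\psi_k\,d|\beta_k|\le Cs\sqrt L$, where the integrator is the semimartingale $|\beta_k(t)|$.*

*(c) $s\Lambda_0(1)+\sum_k\int_0^1|\beta_k|\,d\Lambda_k\le CsL$.*

**Proof of Proposition 1.** In (a), the drift contributes at most $Ksh$. Also, $\psi^\top\Sigma_\beta\psi\le(\sum_k\Sigma_{\beta,kk}^{1/2})^2\le K^2s^2$. The exponential inequality for continuous martingales gives the claim.

For (b), Tanaka's formula says that $|\beta_k|-\int\mathrm{sign}(\beta_k)d\beta_k$ is nondecreasing. Since $1-\psi_k\ge0$,
$$
\begin{aligned}
\sum_k\int\psi_k\,d|\beta_k|&=\|\beta(1)\|_1-\|\beta(0)\|_1-\sum_k\int(1-\psi_k)\,d|\beta_k|\\
&\le Ks-\sum_k\int(1-\psi_k)\,\mathrm{sign}(\beta_k)\,d\beta_k .
\end{aligned}
$$
Now apply (a).

For (c), let $F(t)$ be the left side, computed up to time $t$ and divided by $(K+1)s$. Its jumps are at most one, and its compensator has density at most $K$. Hence $e^{F(t)}\le1+2\int_0^te^{F(u-)}dF(u)$. Localization and Gronwall's inequality give $\mathrm Ee^{F(1)}\le e^{2K}$, and Markov's inequality finishes the proof. ∎

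We turn to the smoothed variables. Let $\mathcal G_i$ be generated by $\mathcal F_{T_i}$ and the noise up to time $T_i$, and write $\mathrm E_i=\mathrm E[\cdot\mid\mathcal G_{i-1}]$. Through the end of the next proof, all integrals run over block $i$.

For a semimartingale $V$, we have $\bar V_i^{(\iota)}=\sqrt N\int w_\iota\,dV$. The deterministic weights satisfy $0\le w_\iota\le1$, $\int w_\iota\,dt=2k_1/n$ and $|w_0-w_1|\le1/k_1$. Therefore $w_\iota^2\le2w_0w_1+k_1^{-2}$ and $\int w_\iota^2dt\ge k_1/n$. It follows that $\phi=N\int w_0w_1dt\in[c,1]$. Define
$$
\Gamma_i=N\,\mathrm E_i\int w_0w_1\Sigma\,dt,\qquad Q_i(v)=v^\top\Gamma_iv .
$$
Then
$$
Q_i(v)\ge c\|v\|_2^2,\qquad N\int w_\iota^2(u)V_{T_{i-1},u}(v)\,du\le2Q_i(v)+C\|v\|_1^2/N.\tag{A.3}
$$

Let $y_i^*,x_i^*,z_i^*$ be the variables of Step 1 computed without jumps and without clipping. Put
$$
\xi_i^*=y_i^*-x_i^{*\top}\beta(T_i),\qquad \xi_i=[\xi_i^*]_b,\qquad \chi_i=y_i-x_i^\top\beta(T_i)-\xi_i .
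$$

**Proposition 2.** *Under Assumption 1(a)–(d), $\sum_i|\chi_i|\le C\bar sL^{3/2}$ w.h.p. Moreover, for every $\mathcal G_{i-1}$-measurable $v$,*
$$
\|\mathrm E_i[x_iz_i^\top]-\Gamma_i\|_{\max}\le C/\sqrt N,\tag{A.4}
$$
$$
\mathrm E_i[(v^\top x_i)(v^\top z_i)]\ge Q_i(v)/2-C\|v\|_1^2L/N,\tag{A.5}
$$
$$
\mathrm E_i[(v^\top z_i)^2(1+\xi_i^2)]\le C\{Q_i(v)+\|v\|_1^2L^2/N\}.\tag{A.6}
$$
*If Assumption 1(e) also holds, then*
$$
|\mathrm E_i[v^\top z_i\,\xi_i]|\le C\big\{\sqrt{Q_i(v)/N}+\|v\|_1sL/N\big\}.\tag{A.7}
$$
*Without (e), the bound (A.7) holds with the additional term $C\|v\|_1/\sqrt N$.*

**Proof of Proposition 2.** Let $U(t)=\sqrt N\int_{T_{i-1}}^tw_0\,dX^c$. Since $U$ and $\beta$ have zero covariation, integration by parts gives
$$
\xi_i^*=\bar Z_i^{(0)}-\int U^\top d\beta+\big\{\overline{\epsilon^Y}_i^{(0)}-\beta(T_i)^\top\overline{\epsilon^X}_i^{(0)}\big\}.\tag{A.8}
$$
Write $\|\cdot\|_{(\alpha)}$ for the $L^\alpha$ norm given $\mathcal G_{i-1}$, and let $2\le\alpha\le L$. The variables $x^*_{ik}$, $z^*_{ik}$, $y_i^*/\bar s$, $\bar Z_i^{(0)}$ and $\sup_t|U_k(t)|$ have sub-Gaussian tails with a bounded parameter. Their norms are therefore at most $C\sqrt\alpha$, and the norm of $\sup_t\|U(t)\|_\infty$ is at most $C\sqrt L$. The Burkholder–Davis–Gundy (BDG) inequality holds with constant $C\sqrt\alpha$ for continuous martingales, so
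$$
\Big\|\int U^\top d\beta\Big\|_{(\alpha)}\le C\sqrt\alpha\,s\sqrt{L/N}.\tag{A.9}
$$

Given $\mathcal F_1$, the term in braces in (A.8) is $\sqrt N/k_1$ times a sum of $2k_1$ independent centered variables $\varsigma_m$. Each has variance at most $CR^2$ and sub-Gaussian norm at most $Cs$. Rosenthal's inequality (Pinelis, 1994, Theorem 4.1) states that
$$
\Big\|\sum\varsigma_m\Big\|_\alpha\le C\Big\{\Big(\alpha\sum\mathrm E\varsigma_m^2\Big)^{1/2}+\alpha\big\|\max|\varsigma_m|\big\|_\alpha\Big\}.
$$
By (A.1), that term has norm at most $C\sqrt\alpha(1+sL/\sqrt N)\le C\sqrt\alpha$. Hence $\|\xi_i^*\|_{(\alpha)}\le C\sqrt\alpha$. Taking $\alpha=L$ and $C_b$ large, each starred variable exceeds its clipping level with conditional probability at most $(np)^{-a-3}$.

Consider $\chi_i$. Let $J_{ik}$ be the event that $\Lambda_k$ jumps in block $i$. If no starred variable exceeds its level, then
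$$
|\chi_i|\le2b\Big\{\bar s\mathbf 1(J_{i0})+\sum_{k\ge1}|\beta_k(T_i)|\mathbf 1(J_{ik})\Big\}.
$$
Let $\psi_k(t)$ indicate that $\Lambda_k$ has jumped strictly before $t$ within the block containing $t$. Expanding $|\beta_k(T_i)|$ from the first jump time in each block gives
$$
\sum_{i,k}|\beta_k(T_i)|\mathbf 1(J_{ik})\le\sum_k\int_0^1|\beta_k|\,d\Lambda_k+\sum_k\int_0^1\psi_k\,d|\beta_k| .
$$
Proposition 1(b) and (c) prove the first claim.

Next consider a product of $m\le4$ factors chosen from $\xi_i$ and the coordinates of $x_i$ and $z_i$. Replacing all factors by their starred versions changes its conditional mean by at most $Cb^m/N$. Indeed, a jump in one of the coordinates involved has conditional probability at most $4K/N$. Removing the clipping costs at most $C/n$, by the Cauchy–Schwarz inequality and the bounds above. After expanding in the coordinates of $v$, it therefore suffices to prove (A.4)–(A.7) for the starred variables.

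Split $v^\top x_i^*$ and $v^\top z_i^*$ into martingale parts $A_0,A_1$, drift parts $B_0,B_1$ and noise parts. The two noise parts are centered and independent of each other and of the latent processes. Also, $|B_\iota|\le K\|v\|_1/\sqrt N$ and $\mathrm E_iA_0A_1=Q_i(v)$, while (A.3) bounds $\mathrm E_iA_\iota^2$. The inequality $|AB|\le A^2/8+2B^2$ now gives (A.5). The same decomposition for two single coordinates gives (A.4).

For (A.6), the BDG and Minkowski inequalities, Assumption 1(d) and (A.3) yield
$$
\|A_1\|_{(4)}^2\le CN\int w_1^2\,\|v^\top\Sigma(u)v\|_{(2)}\,du\le C\{Q_i(v)+\|v\|_1^2/N\}.
$$
Since $\|\xi_i^*\|_{(4)}\le C$, this handles $A_1$, and the bound on $|B_1|$ handles the drift. The noise in $v^\top z_i^*$ is conditionally independent of $\xi_i^*$ and has variance at most $C\|v\|_2^2\le CQ_i(v)$.

For (A.7), multiply (A.8) by $v^\top z_i^*$. Every term involving noise has mean zero, and $A_1$ is orthogonal to all integrals against $W_z$ and $W_\beta$. The terms $A_1\int U^\top\mu_\beta\,dt$ and $B_1\int U^\top d\beta$ have absolute means at most $C\|v\|_1s\sqrt L/N$, the latter by (A.9). What remains is
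$$
\mathrm E_i[B_1\bar Z_i^{(0)}]=N\int w_1(u)\,\mathrm E_i\Big[v^\top\mu(u)\int_{T_{i-1}}^uw_0\,dZ\Big]du .
$$
Its absolute value is always at most $C\|v\|_1/\sqrt N$. Under (e), the Cauchy–Schwarz inequality and (A.3) bound it by $CN^{-1/2}\{Q_i(v)+\|v\|_1^2/N\}^{1/2}$. ∎

The next proposition is stated for the weights (3.5), with any $\rho\in(0,1]$ and any $\mathcal G_{i-1}$-measurable pilot satisfying $\|m^0_{ij}\|_1\le C_0$. Put
$$
\rho_{ij}=\sup_{\|v\|_1\le\rho\kappa}\big\{|v^\top(\Gamma_im^0_{ij}-e_j)|-Q_i(v)/8\big\}\ge0 .
$$
The weights (3.1) correspond to $m^0_{ij}=0$ and $\rho=1$. In that case $\rho_{ij}\le C$ by (A.3), so the hypothesis below holds.

**Proposition 3 (Balance).** *Suppose that Assumption 1(a)–(d) holds and that $\sum_{i\in I_l}\rho_{ij}\le C\rho M$ for all $l,j$ w.h.p. Then, w.h.p., for all $i,l,j$,*
$$
\|D_{ij}\|_\infty\le CM/\kappa,\qquad \sum_{i\in I_l}Q_i(m_{ij})\le CM .
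$$

**Proof of Proposition 3.** Fix $l$ and $j$. Write $v_i=-\rho\kappa g(D^-_{ij})$, $\Delta_i=a_{ij}x_i-e_j$ and $\theta=\eta/(\rho\kappa)=c_\eta L/(\rho M)$. We have $\|\Delta_i\|_\infty\le C\kappa b^2+1\le C\sqrt M$, so $\eta\|\Delta_i\|_\infty\le1$ for small $c_\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\frac{G(D_{ij})}{G(D^-_{ij})}\le1-\theta v_i^\top\Delta_i+\eta^2\|\Delta_i\|_\infty^2 .
$$
Because $\|v_i\|_1\le\rho\sqrt N/L$, the bounds (A.4) and (A.5) give
$$
-\mathrm E_i[v_i^\top\Delta_i]\le\rho_{ij}+C\rho-\tfrac38Q_i(v_i).
$$
By (A.6), $Q_i(m^0_{ij})\le C$ and $\eta^2L=c_\eta\theta\rho$,
$$
\eta^2\mathrm E_i\|\Delta_i\|_\infty^2\le2\eta^2(b^2\mathrm E_ia_{ij}^2+1)\le Cc_\eta\theta\rho\{Q_i(v_i)+1\}.
$$
Choose $c_\eta$ so that $Cc_\eta\le1/8$. Then, for a constant $C_1$,
$$
G(D_{ij})\exp\Big[\theta\sum_{i'\in I_l,\,i'\le i}\big\{Q_{i'}(v_{i'})/4-\rho_{i'j}-C_1\rho\big\}\Big]
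$$
is a nonnegative supermartingale with initial value $p$. By the maximal inequality, its logarithm stays below $CL$ w.h.p. As $\theta\rho M=c_\eta L$, we obtain
$$
\log G(D_{ij})+\frac\theta4\sum_{i'\in I_l,\,i'\le i}Q_{i'}(v_{i'})\le CL .
$$
Both claims follow from $\log G(D)\ge\max\{0,\eta\|D\|_\infty-\log2\}$ and $Q_i(m_{ij})\le2Q_i(v_i)+C$. ∎

**Proof of Theorem 1.** Let $\bar\beta_l=M^{-1}\sum_{i\in I_l}\beta(T_i)$ and $\bar\beta_{H+1}=\beta(T_N)$. For $t$ in window $l$, put $f_l(t)=M^{-1}\#\{i\in I_l:T_i\ge t\}$. Set $f_l=0$ elsewhere, and $f_{H+1}=0$. Every continuous semimartingale $V$ satisfies
$$
\frac1M\sum_{i\in I_l}V(T_i)=V(T_{(l-1)M})+\int_0^1f_l\,dV .\tag{A.10}
$$

*The error identity.* Insert $y_i=x_i^\top\beta(T_i)+\xi_i+\chi_i$ and $a_{ij}x_i=e_j+D_{ij}-D^-_{ij}$ into (3.2). Summation by parts gives
$$
\sum_{i\in I_l}(D_{ij}-D^-_{ij})^\top\{\beta(T_i)-\hat\beta_{l+1}\}=D_{lM,j}^\top\{\beta(T_{lM})-\hat\beta_{l+1}\}-\sum_{i\in I_l}(D_{ij}^{-})^\top\{\beta(T_i)-\beta(T_{i-1})\}.
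$$
By (A.10), $\beta(T_{lM})=\bar\beta_{l+1}-\int f_{l+1}d\beta$. Hence
$$
\tilde\beta_{l,j}-\bar\beta_{l,j}=M^{-1}D_{lM,j}^\top(\bar\beta_{l+1}-\hat\beta_{l+1})+\zeta_{l,j},\tag{A.11}
$$
where
$$
\zeta_{l,j}=-\int_0^1\psi_{lj}^\top d\beta+\frac1M\sum_{i\in I_l}a_{ij}\xi_i+\frac1M\sum_{i\in I_l}a_{ij}\chi_i=(I)+(II)+(III).
$$
The integrand $\psi_{lj}$ equals $D^-_{ij}/M$ on block $i\in I_l$, equals $f_{l+1}D_{lM,j}/M$ on window $l+1$, and is zero elsewhere. It is predictable because the starting value $\hat\beta_{l+1}$ targets the *later* window.

*Bounds for $\zeta$.* Consider $(I)$. Clip the entries of $\psi_{lj}$ at $C/\kappa$. This preserves predictability and changes nothing on the event of Proposition 3. By Proposition 1(a),
$$
|(I)|\le C\kappa^{-1}s\sqrt{L/H}\le C\lambda .
$$
For fixed $j$, at most two of the $\psi_{lj}$ are nonzero at any time. The average of $(I)$ over $l$ is therefore one integral, with integrand bounded by $C/(\kappa H)$. Its absolute value is at most $Cs\sqrt L/(\kappa H)\le C\gamma_n$.

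Consider $(II)$. By (A.7) and Proposition 3,
$$
\frac1M\sum_{i\in I_l}|\mathrm E_i[a_{ij}\xi_i]|\le C\big(N^{-1/2}+s/\sqrt{NH}\big)\le C\gamma_n .\tag{A.12}
$$
The centered summands are bounded by $C\kappa b^2\le C\sqrt M$. By (A.6) and Proposition 3, their conditional variances sum to at most $CM$ in each window.

We use Freedman's (1975) inequality. For a martingale starting at zero with increments bounded by $B$, the probability that its absolute value exceeds $x$ while its predictable variation is at most $\sigma^2$ is at most $2\exp\{-x^2/(2\sigma^2+2Bx)\}$. On one window, this gives $|(II)|\le C(\kappa^{-1}+\gamma_n)$. On all $N$ blocks, it bounds the absolute value of the average of $(II)$ by
$$
C\big(\sqrt{L/N}+L/\sqrt{NH}+\gamma_n\big)\le C\gamma_n .
$$

For $(III)$, Proposition 2 gives $H^{-1}\sum_l\max_j|(III)|\le C\kappa b\bar sL^{3/2}/N\le C\gamma_n$. Combining the three terms with (A.2), we have w.h.p.
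$$
\frac1H\sum_l\|\zeta_l\|_\infty\le C\sqrt L\lambda,\qquad \Big\|\frac1H\sum_l\zeta_l\Big\|_\infty\le C\gamma_n .\tag{A.13}
$$

*Sparsity of the window averages.* Let $\sigma_S(v)=\|v-\mathcal T_Sv\|_1$ and $O_l=\{k:|\beta_k(T_{(l-1)M})|\le\lambda\}$. By (2.2), at most $S$ indices lie outside $O_l$, and $\sum_{k\in O_l}|\beta_k(T_{(l-1)M})|\le s\lambda^{1-\delta}$. Applying (A.10) to $|\beta_k|$ gives
$$
\sigma_S(\bar\beta_l)\le\sum_{k\in O_l}|\bar\beta_{l,k}|\le s\lambda^{1-\delta}+\sum_{k\in O_l}\int f_l\,d|\beta_k| .
$$
Sum over $l$ and apply Proposition 1(b) once, with $\psi_k=\sum_lf_l\mathbf 1(k\in O_l)$. This yields
$$
\sum_l\sigma_S(\bar\beta_l)\le Hs\lambda^{1-\delta}+Cs\sqrt L\le Cs\sqrt L .\tag{A.14}
$$

*Contraction.* For any vectors $v$ and $v'$,
$$
\|\mathcal T_Sv-v'\|_1\le3S\|v-v'\|_\infty+\sigma_S(v').
$$
To see this, let $A$ and $A'$ be the index sets that $\mathcal T_S$ selects for $v$ and $v'$, and let $d=\|v-v'\|_\infty$. The left side is at most $Sd+\|v'\|_1-\|v'_A\|_1$, and $\|v'_A\|_1\ge\|v_{A'}\|_1-Sd\ge\|v'_{A'}\|_1-2Sd$.

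Write $\mathcal E_l=\|\hat\beta_l-\bar\beta_l\|_1$, so that $\mathcal E_{H+1}\le Ks$. By (A.11) and Proposition 3,
$$
\mathcal E_l\le C(S/\kappa)\mathcal E_{l+1}+3S\|\zeta_l\|_\infty+\sigma_S(\bar\beta_l).
$$
By (A.2), the first coefficient is at most $1/2$ for large $n$. Summing over $l$ and using (A.13) and (A.14), we get
$$
\sum_{l=1}^{H+1}\mathcal E_l\le C(HS\sqrt L\lambda+s\sqrt L)\le C\bar s\sqrt L .
$$
Averaging (A.11) over $l$ now gives
$$
\Big\|\widehat{I\beta}-\frac1N\sum_{i=1}^N\beta(T_i)\Big\|_\infty\le\frac{C\bar s\sqrt L}{\kappa H}+C\gamma_n\le C\gamma_n .
$$

Finally, $N^{-1}\sum_i\beta(T_i)-I\beta=\int_0^1f\,d\beta$, where $f(t)=N^{-1}\#\{i\le N:T_i\ge t\}-(1-t)$. Since $|T_i-i/N|\le4N/n\le C/N$, we have $|f|\le C/N$. Proposition 1(a) bounds each coordinate of this integral by $Cs\sqrt L/N\le Cr_n$. ∎

### A.2 Proof of Theorem 2

For large $C_h$, the event in Theorem 1 implies $\|\widehat{I\beta}-I\beta\|_\infty\le h_n/2$. A coordinate with $|I\beta_j|<h_n/2$ is then estimated by zero, and every coordinate has error at most $3h_n/2$. Thus $|\widetilde{I\beta}_j-I\beta_j|\le3\min(|I\beta_j|,h_n)$. For $\alpha\in\{1,2\}$, sum the inequality $\min(|x|,h_n)^\alpha\le|x|^\delta h_n^{\alpha-\delta}$ over the coordinates and use (2.2). ∎

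### A.3 Proof of Theorem 3

Take standard Gaussian noise, no jumps and $\mu=0$. All coefficients will be deterministic, so Assumption 1(d) and (e) hold.

Revealing some noise values can only help the statistician. Consider $\ell$ consecutive increments, multiplied by $\sqrt n$, with the noise at the two end points revealed and subtracted. In each coordinate, the remaining noise has covariance $n\mathbf T_\ell$, where $\mathbf T_\ell$ is the Laplacian of the path with $\ell$ vertices. The eigenvalues of $n\mathbf T_\ell$ are
$$
\vartheta_m=4n\sin^2\{\pi m/(2\ell)\}\ge4nm^2/\ell^2,\qquad 0\le m<\ell .
$$

**Part (a).** We follow the sparse packing argument of Raskutti et al. (2011). Let $\Delta=c_1r_n$ with $c_1$ small. Take $k=1$ for the max norm and $k=\lfloor s\Delta^{-\delta}/2\rfloor$ for the other losses. Let $\beta$ be constant, with its first $\lfloor R^2/2\rfloor$ entries equal to one, $k$ further entries equal to $\Delta$, and the rest zero. These models belong to $\mathcal P$, since $k\Delta^\delta\le s/2$ and $k\Delta^2\le1$. They all have the same value of $\|\beta\|_2$.

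A set of size $p'\ge4k$ has a family of $k$-subsets with pairwise symmetric differences at least $k/2$ and log-cardinality at least $ck\log(p'/k)$ (Massart, 2007, Lemma 4.10). Here $p'\ge p/2$, $p/k\ge cn^{c_0}$ and $k\le C\sqrt n$. For large $n$, the log-cardinality is therefore at least $c_2kL$, where $c_2$ depends only on $c_0$.

Take $\ell=n$ and diagonalize $\mathbf T_n$. This gives independent pairs $(\mathsf y_m,\mathsf x_m)$ with $\mathsf x_m\sim N(0,(1+\vartheta_m)I)$ and
$$
\mathsf y_m\mid\mathsf x_m\sim N\Big(\frac{\beta^\top\mathsf x_m}{1+\vartheta_m},\ 1+\vartheta_m+\frac{\|\beta\|_2^2\vartheta_m}{1+\vartheta_m}\Big).
$$
Since $2+\|\beta\|_2^2\ge R^2/2$, the Kullback–Leibler divergence between two of the models is
$$
\frac12\sum_m\frac{\|\beta-\beta'\|_2^2}{(1+\vartheta_m)^2+\|\beta\|_2^2\vartheta_m}\le\sum_{m\ge0}\frac{k\Delta^2}{1+2R^2m^2/n}\le\frac{Ck\Delta^2\sqrt n}R=Cc_1^2kL .
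$$
For small $c_1$, Fano's inequality shows that every test has worst-case error probability at least $1/2$. The parameters are separated by $\Delta$ in max norm, by $k\Delta/2$ in $\ell_1$ norm, and by $\Delta\sqrt{k/2}$ in $\ell_2$ norm. This proves (a).

**Part (b).** We adapt the covariance perturbation of Ren et al. (2015) and Cai and Guo (2017), redrawing it on successive time intervals. Put
$$
\bar r=\sqrt L\,n^{-1/4},\quad \Delta=c_1\bar r^{2/(3-\delta)},\quad \ell=\lceil n\bar r^{2(1-\delta)/(3-\delta)}\rceil,\quad k=\lfloor s\Delta^{-\delta}/4\rfloor .
$$
Since $s\bar r\le1$, we have $k\Delta^2\le1/8$ for small $c_1$. Take $H'=\lfloor n/\ell\rfloor$ consecutive intervals of length $\ell/n$, starting at zero. They cover at least half of $[0,1]$.

Fix $k$ disjoint groups of $\lfloor(p-1)/k\rfloor$ covariates among $X_2,\dots,X_p$. Independently on each interval, draw a vector $v$ that equals $\Delta$ at one uniformly chosen member of each group and zero elsewhere.

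Under the null model, $(Y,X)$ has spot covariance $I$, so $I\beta=0$. Under the alternative, its spot covariance on each interval is
$$
I+f(t)(\mathbf wv^\top+v\mathbf w^\top),\qquad f(t)=\sin(2\pi nt/\ell),
$$
where $\mathbf w$ is the sum of the unit vectors of $Y$ and $X_1$. After the last interval, the covariance is $I$. The perturbation has spectral norm at most $1/2$, and the regression coefficient is
$$
\beta(t)=\frac{f(t)v-f(t)^2k\Delta^2e_1}{1-f(t)^2k\Delta^2}.
$$
Thus $\|\beta\|_2\le1$ and $\|\beta\|_1\le\sum_j|\beta_j|^\delta\le1+k(2\Delta)^\delta\le s$. The path is continuous, with $\|\mu_\beta\|_1\le Ck\Delta n/\ell\le Cc_1^{1-\delta}s\le s$. Every realization is therefore in $\mathcal P$. By symmetry of the sine, $I\beta=-d\,e_1$, where $d$ does not depend on the draws and
$$
d\ge k\Delta^2/4\ge cs(L/\sqrt n)^{(2-\delta)/(3-\delta)} .
$$

Reveal the noise at all interval end points, which makes the intervals independent. After whitening by the null covariance, the data on one interval have covariance $I+A_v$, where
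$$
A_v=\mathbf G\otimes(\mathbf wv^\top+v\mathbf w^\top),\qquad \mathbf G=\mathbf P^{1/2}\mathbf F\mathbf P^{1/2},\qquad \mathbf P=(I+n\mathbf T_\ell)^{-1}.
$$
The diagonal matrix $\mathbf F$ contains the averages of $f$ between observations. Hence $\|\mathbf G\|_2\le1$ and $\mathrm{tr}\,\mathbf G^2\le\mathrm{tr}\,\mathbf P\le C\ell/\sqrt n$. In particular, $\Delta^2\mathrm{tr}\,\mathbf G^2\le Cc_1^2\log p$.

For two draws $v,v'$, a Gaussian integral shows that the null mean of the product of their likelihood ratios is $\det(I-A_vA_{v'})^{-1/2}$. We have
$$
A_vA_{v'}=\mathbf G^2\otimes\{(v^\top v')\mathbf w\mathbf w^\top+2vv'^\top\}.
$$
The second factor has two eigenvalues equal to $2v^\top v'\in[0,1/4]$, and the rest are zero. The mean therefore equals
$$
\det(I-2v^\top v'\,\mathbf G^2)^{-1}\le\exp(4v^\top v'\,\mathrm{tr}\,\mathbf G^2).
$$
Averaging over the draws, the chi-square divergence between the mixture and the null satisfies
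$$
1+\chi^2\le\big(1+Ckp^{Cc_1^2-1}\big)^{kH'}\le\exp\big(Ck^2H'p^{Cc_1^2-1}\big).
$$
Because $s\le1/\bar r$ and $p\ge n$, we have $k^2H'=O(\bar r^{-8/(3-\delta)})=O(p^{2/(3-\delta)})$. Since $2/(3-\delta)<1$, a small $c_1$ makes $\chi^2\to0$. Every estimator then has error at least $d/2$ with probability at least $1/2-o(1)$ under the null or under some alternative. ∎

### A.4 Proof of Theorem 4

Assumption 2 gives $sLr_n\le C(s\tau)^2\to0$. By Remark 1, it also gives Assumption 1(d) and (3.3). We first verify the hypothesis of Proposition 3. This is immediate if $\rho=1$, so let $\rho<1$.

*The pilot is feasible.* The exponential martingale inequality on the observation grid shows that, w.h.p.,
$$
\|B(u)-B(t)\|_{\max}\le C\sqrt{L(|u-t|+1/n)}\quad\text{for all }t,u .
$$
On this event, $\Sigma$ obeys the same bound, and $B^\top B\succeq pI/2$ at all times. The Woodbury formula
$$
\Sigma^{-1}=\Omega-\Omega B(\Sigma_f^{-1}+B^\top\Omega B)^{-1}B^\top\Omega
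$$
then gives $\|\Sigma^{-1}-\Omega\|_{\max}\le C/p$ and $\|\Sigma^{-1}\|_1\le C$.

Fix $i,j$ and evaluate all spot matrices at $T_{i-1}$. Assumption 2 gives $\|\Gamma_i-\phi\Sigma\|_{\max}\le C\sqrt{L/N}$. Combining this with (A.4), the continuity bound and Azuma's inequality, we have w.h.p.
$$
\|\hat\Gamma_i-\phi\Sigma\|_{\max}\le C\big(b^2\sqrt{L/n_i}+\sqrt{Ln_i/N}\big)\le CL^{3/2}/\sqrt{n_i}.
$$
Thus $m^*=(\phi\Sigma)^{-1}e_j$ is feasible. The difference $d=m^0_{ij}-m^*$ satisfies $\|\Sigma d\|_\infty+\|d\|_\infty\le C\tau_i$.

*The pilot is accurate.* Let $\check m$ and $\check m^*$ be $m^0_{ij}$ and $m^*$ soft-thresholded at $C_0/p$. Then $\|\check m\|_1\le\|\check m^*\|_1$ by optimality. Also, $\|\check m-\check m^*\|_\infty\le C\tau_i$, and $|\check m^*_k|\le|\Omega_{kj}|/\phi$ for large $C_0$. The inequality $|x-y|\le|x|-|y|+2\min(|y|,|x-y|)$ yields $\|\check m-\check m^*\|_1\le Cs_\omega\tau_i^{1-q}$. Hence
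$$
\|d\|_2^2\le C(s_\omega\tau_i^{2-q}+1/p).
$$
The entries of $B\Sigma_fB^\top d=\Sigma d-\Sigma_ud$ are at most $C\tau_i$ in absolute value. Since $B^\top B\succeq pI/2$, this implies $\|B^\top d\|_2\le C\tau_i$. Using $s_\omega\ge c$ and $\tau_*\le Cs^{1/8}\tau\le C$, we conclude that
$$
d^\top\Sigma d\le C(\tau_i^2+s_\omega\tau_i^{2-q}+1/p)\le C\rho(1+\sqrt N/i).
$$

Integrating (3.3) against $Nw_0w_1$ gives $v^\top\Sigma v\le C\{Q_i(v)+\|v\|_1^2/N\}$. For $\|v\|_1\le\rho\kappa$, it follows that
$$
|v^\top(\Gamma_im^0_{ij}-e_j)|\le|v^\top\Sigma d|+C\rho\le Q_i(v)/8+C(d^\top\Sigma d+\rho).
$$
Therefore $\sum_{i\in I_l}\rho_{ij}\le C\rho(M+\sqrt N\log N)\le C\rho M$ by (A.1), and Proposition 3 applies.

*The error bound.* The proof of Theorem 1 uses Assumption 1(e) only in (A.12). By the last statement of Proposition 2, dropping it adds at most
$$
C(C_0+\rho\kappa)/\sqrt N\le C\gamma_n+C\rho/(L\sqrt H).
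$$
Both bounds in (A.13) thus increase by $C\rho/(L\sqrt H)$. In the contraction step, the increase in the first bound is multiplied by $CS/\kappa\le C$. The final error is therefore at most $C\gamma_n'$, and the proof of Theorem 2 is unchanged.

It remains to compare the rates. We have $\gamma_n\le sLr_n=s^{5/4}L^{3/2}n^{-1/4}=o((s\tau)^2)$ and $\rho\le Cs^{1/4}s_\omega\tau^{2-q}$. Hence $\gamma_n'=o(b_n)$. If $\rho\le L\lambda$, then (A.2) gives $\gamma_n'\asymp\gamma_n$. ∎
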